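\documentclass[onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill\IEEEQED}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Private--Public Rate Trade-off\protect\\ for Three Random Variables with Collaboration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three parties want to sample many independent copies of a distribution $Q$ on a finite set $\cX\times\cY\times\cZ$, with vanishing variational error. All of them read a public random seed, and two of them also read a private one. Chitambar, Hsieh and Winter found a single-letter formula for the closure of the set of seed rates that suffice. We give a short, self-contained proof of their formula. The converse uses the chain rule, Fano's inequality and compactness. The direct part rests on one application of Jensen's inequality and the weak law of large numbers, with no typical sequences and no quoted covering lemma. The private auxiliary variable needs at most $|\cX||\cY|$ values. The public one needs at most $|\cX||\cY||\cZ|+1$, which is also what the original argument yields. The original statement omits this ``$+1$''. We obtain that sharper bound when $Q$ has a zero and at extreme points of the region, but not in general.
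\end{abstract}

\section{Introduction}
\label{sec:intro}

Separated parties who wish to produce dependent random variables must start from something they share. Wyner \cite{Wyner} determined how much shared randomness two parties need. Now suppose there are three: Alice, Bob and Charlie, who must output sequences $X^n$, $Y^n$ and $Z^n$ that together look like $n$ independent samples of a distribution $Q$ on finite alphabets. A public seed of rate $R_P$ is visible to everyone, and a private seed of rate $R_K$ is visible only to Alice and Bob. Which rate pairs are enough?

Chitambar, Hsieh and Winter \cite{CHW} posed this question as the collaborative counterpart of secrecy formation, in which Charlie is an eavesdropper \cite{Winter}. Their answer is that, up to closure, the rates must satisfy $R_P\geq I(XYZ;U)$ and $R_K\geq I(XY;V|U)$ for some $U$ and $V$ with $XY-U-Z$ and $X-UV-Y$. Kurri, Prabhakaran and Sarwate \cite{KPS} later treated general patterns of shared randomness, using channel resolvability. Our purpose is to prove the three-party formula (Theorem \ref{Thm:Main}) with as little machinery as possible.

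The direct part in Ref.~\cite{CHW} quotes Wyner's covering theorem and applies it once for the public seed and once more for each value of $U$. The resulting codes are cut to length and pasted together along a typical sequence. One can instead use the superposition soft-covering lemma of Cuff \cite{Cuff}, whose proof separates typical from atypical outputs and estimates variances. A shorter route bounds a relative entropy by Jensen's inequality, as in Hayashi \cite{Hayashi} and Hou and Kramer \cite{HK}; see Hayashi and Matsumoto \cite{HM} for two layers. The logarithm is unbounded, however, so that route ends with a tail estimate or an error exponent.

We apply Jensen's inequality to the \emph{fidelity}, for both layers at once. What comes out is the expectation of a function with values in $[0,1]$, and the weak law of large numbers finishes the proof. The technique is due to Yassaee, Aref and Gohari, who used Jensen's inequality for one-shot coding theorems \cite{YAG-oneshot} and fidelity for random binning \cite{YAG-OSRB}; see also Yassaee \cite{Yassaee}.

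In the converse we keep the auxiliary variable of Refs.~\cite{CHW,Winter}, namely the public seed together with the past outputs. Ref.~\cite{CHW} goes on to construct a second family of variables whose past is exactly i.i.d., and transfers the Markov chains and both rate bounds to that family. None of this is needed. The Markov chains can be read off from one factorization, the rate bounds come from two exact identities, and the error of the code enters only through the distribution of its output. As in Refs.~\cite{Cuff,CHW}, compactness removes that error at the end. The individual tools are thus known ones, and our contribution is the shorter proof assembled from them.

One detail of the original statement is not recovered in full. It bounds the range of $U$ by $|\cX||\cY||\cZ|$, while the lemma offered in its support \cite[Lemma 9]{CHW} gives $|\cX||\cY||\cZ|+1$. We prove the second bound always. We prove the first when $Q$ has a zero or the rate pair is an extreme point of the region.

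Sect.~\ref{Sect:Split} introduces the factorization, Sect.~\ref{Sect:Model} the model, and Sect.~\ref{Sect:Results} the theorem. The converse and the cardinality bounds are proved in Sect.~\ref{Sect:Converse}, and the direct part in Sect.~\ref{Sect:Coding}.

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. We abbreviate $S=XYZ$ and $s=(x,y,z)$, and put $N=|\cX||\cY||\cZ|$. Boldface letters are sequences of length $n$, and $x_{\leq j}$ and $x_{<j}$ are initial segments. We write $\|P-P'\|_1=\sum_s|P(s)-P'(s)|$, and $A-B-C$ means that $A$ and $C$ are independent given $B$.

\section{Replacing Markov Chains by a Factorization}
\label{Sect:Split}

Codes and auxiliary variables are both instances of the following object.

\medskip
\begin{definition}
A \emph{split} is a distribution of $UVS$ of the form
\begin{equation}
\label{Eq:Split}
P(u,v)\,P(x|u,v)\,P(y|u,v)\,P(z|u).
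\end{equation}
We call it a split \emph{of} its marginal $P_S$. Its \emph{cost} is the pair $\bigl(I(S;U),\,I(S;V|U)\bigr)$.
\end{definition}

\medskip
Any distribution that factors as
\begin{equation}
\label{Eq:Factor}
f_1(u,v,x)\,f_2(u,v,y)\,f_3(u,z),\qquad f_1,f_2,f_3\geq 0,
\end{equation}
is a split: normalize each factor in its last argument and collect the constants into $P(u,v)$.

A split satisfies $X-UV-Y$ and $VXY-U-Z$. In particular $XY-U-Z$, and $I(S;V|U)=I(XY;V|U)$. Conversely, given any distribution with $X-UV-Y$ and $XY-U-Z$, replace it by $P(u,v,x,y)P(z|u)$. The first chain makes this a split. The $UVXY$ marginal is unchanged, and by the second chain so is the $UXYZ$ marginal. Hence $P_S$, $I(XYZ;U)$ and $I(XY;V|U)$ keep their values, and we may work with splits throughout.

\section{The Collaborative Model of Correlation Generation}
\label{Sect:Model}

\begin{definition}[Chitambar, Hsieh \& Winter \cite{CHW}]
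Let $R_P,R_K\geq0$. An $(n,R_P,R_K,\epsilon)$ \emph{split-source synthesis code} for $Q$ has independent uniform seeds $M$ and $K$, taking $\lfloor 2^{nR_P}\rfloor$ and $\lfloor 2^{nR_K}\rfloor$ values respectively, and three channels $P_1,P_2,P_3$ whose output distribution
\begin{equation}
\label{Eq:Code}
\hat P(\mbf{x},\mbf{y},\mbf{z})=\sum_{m,k}P(m,k)\,P_1(\mbf{x}|m,k)\,P_2(\mbf{y}|m,k)\,P_3(\mbf{z}|m)
\end{equation}
satisfies $\|\hat P-Q^n\|_1\leq\epsilon$. We call $(R_P,R_K)$ \emph{achievable} if every $\epsilon>0$ admits such a code for some $n$.
\end{definition}

\section{Statement of Results}
\label{Sect:Results}

\begin{theorem}[cf.\ {\cite[Thm.~7]{CHW}}]
\label{Thm:Main}
Let $Q$ be a distribution on a finite set $\cX\times\cY\times\cZ$. The closure of the set of achievable pairs is the set $\cR(Q)$ of all $(R_P,R_K)$ with
\begin{equation}
\label{Eq:Region}
R_P\geq I(XYZ;U)\quad\text{and}\quad R_K\geq I(XY;V|U)
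\end{equation}
for some random variables $XYZUV$ such that
\begin{enumerate}
\item $XYZ$ has distribution $Q$;
\item $X-UV-Y$ and $XY-U-Z$.
\end{enumerate}
If both inequalities are strict, the pair itself is achievable. The converse holds even when the seeds have an arbitrary joint distribution.

For every pair in $\cR(Q)$ one can take $|\cV|\leq|\cX||\cY|$ and $|\cU|\leq|\supp Q|+1$. At an extreme point of $\cR(Q)$, the second bound improves to $|\cU|\leq|\supp Q|$.
\end{theorem}

\medskip
By Sect.~\ref{Sect:Split}, $\cR(Q)$ consists of the pairs that are coordinatewise at least the cost of some split of $Q$. Correlated seeds are included because they cover protocols with public communication \cite[Sect.~II]{CHW}.

The wording differs from that of Ref.~\cite{CHW} in two places. The first is the bound $|\cU|\leq N$ stated there. Theorem \ref{Thm:Main} gives it on the whole region if $Q$ has a zero. For arbitrary $Q$ it gives it at all extreme points, including the two corners of least public and least private rate. In the remaining cases we have $N+1$, as does the proof in Ref.~\cite{CHW}.

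The second is the closure. It is implicit in Ref.~\cite{CHW}, whose codes exceed the rates \eqref{Eq:Region} by an arbitrarily small amount. The following example, which the proof does not use, shows that it cannot be dropped.

\medskip
\noindent\textit{Example:}
Let $X=Y=Z$ be a bit with $\Pr[X=1]=1/3$. Taking $U=X$ and $V$ constant shows that $(H(X),0)\in\cR(Q)$. Given a code with exactly these rates, let $D$ be the set of sequences that Alice outputs with probability above $1/2$ for some value of the seed. Then $|D|\leq 2^{nH(X)}$. When Bob's output lies outside $D$, Alice's differs from it with conditional probability at least $1/2$. They differ with total probability at most $\epsilon/2$, so Bob's output lies outside $D$ with probability at most $\epsilon$, and $Q_Y^n(D)\geq1-3\epsilon/2$. But a set of this size has probability below $1$ for each $n$, and at most $1/2+o(1)$ by the central limit theorem. Thus $\epsilon$ is bounded away from zero, and this boundary pair is not achievable.

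\section{Converse}
\label{Sect:Converse}

Take a code with error $\epsilon\leq1$, allowing any $P(m,k)$ in Eq.~\eqref{Eq:Code}, and let $\hat S^n$ be its output. With $J$ uniform on $\{1,\ldots,n\}$ and independent of everything else, set
\[
S=\hat S_J,\qquad U=(M,J,\hat S_{<J}),\qquad V=K.
\]
The probability that $U=(m,j,s_{<j})$, $V=k$ and $S=s_j$ is
\[
\tfrac1n P(m,k)\,P_1(x_{\leq j}|m,k)\cdot P_2(y_{\leq j}|m,k)\cdot P_3(z_{\leq j}|m).
\]
This has the form \eqref{Eq:Factor}, so it is a split. By the chain rule, $nH(S|U)=H(\hat S^n|M)$ and $nH(S|UV)=H(\hat S^n|MK)$. Therefore
\begin{align}
I(S;V|U)&=\tfrac1n I(\hat S^n;K|M)\leq R_K,\label{Eq:RK}\\
I(S;U)&=\tfrac1n I(\hat S^n;M)+H(S)-\tfrac1nH(\hat S^n)\leq R_P+H(S)-\tfrac1nH(\hat S^n).\label{Eq:RP}
\end{align}

Now we use the accuracy of the code. Picking a random coordinate maps $\hat P$ to $P_S$ and $Q^n$ to $Q$, so $\|P_S-Q\|_1\leq\epsilon$. Also, $\hat S^n$ can be coupled to a variable $T\sim Q^n$ so that they differ with probability at most $\epsilon/2$. Fano's inequality gives
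\[
nH(Q)\leq H(\hat S^n)+H(T|\hat S^n)\leq H(\hat S^n)+h(\tfrac\epsilon2)+\tfrac\epsilon2\,n\log N,
\]
and Eq.~\eqref{Eq:RP} becomes
\begin{equation}
\label{Eq:RP2}
I(S;U)\leq R_P+\bigl[H(P_S)-H(Q)+h(\tfrac\epsilon2)+\tfrac\epsilon2\log N\bigr].
\end{equation}
The bracket tends to zero with $\epsilon$, uniformly in $n$.

Given a pair in the closure of the achievable set, choose codes whose rates tend to it and whose errors tend to zero. Lemma \ref{Lem:Size} below moves the corresponding splits onto fixed alphabets, without changing $P_S$ or increasing the cost. On fixed alphabets, the four factors in Eq.~\eqref{Eq:Split} range over a compact set, and $P_S$ and the cost depend continuously on them. A subsequence therefore converges to a split of $Q$, whose cost is at most the given pair by Eqs.~\eqref{Eq:RK} and \eqref{Eq:RP2}. So the pair lies in $\cR(Q)$. \hfill\IEEEQED

\medskip
The remaining lemma also supplies the general cardinality bounds in Theorem \ref{Thm:Main}. Its proof is the usual Carath\'eodory elimination \cite{CK}, applied in the same two stages as in Ref.~\cite{CHW}.

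\medskip
\begin{lemma}
\label{Lem:Size}
Every split can be replaced by one with the same $P_S$, no larger cost, $|\cV|\leq|\cX||\cY|$ and $|\cU|\leq|\supp P_S|+1$.
\end{lemma}
\begin{pf}
Consider probability weights $w_i$, a linear objective, and $d$ linear forms whose span contains $\sum_iw_i$. If more than $d$ weights are positive, the forms all vanish on some vector $\delta\neq0$ supported on those indices. Choose its sign so that the objective does not increase along it. Since $\sum_i\delta_i=0$, we can move along $\delta$ until a weight first reaches zero. Repeating this leaves at most $d$ positive weights, with the forms unchanged and the objective no larger.

We apply this twice, keeping the three channels in Eq.~\eqref{Eq:Split} fixed and ignoring values of probability zero. First, for each $u$, vary the weights $P(v|u)$. The forms are the $|\cX||\cY|$ probabilities $P(x,y|u)$, and the objective is $-H(S|V,U=u)$. The distribution of $US$ is unchanged, so the cost does not increase. Rename the surviving values of $v$, separately for each $u$, so that they lie in $\{1,\ldots,|\cX||\cY|\}$.

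Second, vary the weights $P(u)$. The forms are $H(S|U)$ and the probabilities $P(s)$ for $s\in\supp P_S$, and the objective is $I(S;V|U)$. This preserves $P_S$ and $I(S;U)$, and leaves at most $|\supp P_S|+1$ values of $u$.
\end{pf}

\medskip
\begin{remark}
For the last assertion of Theorem \ref{Thm:Main}, let $R$ be an extreme point of $\cR(Q)$. Among splits of $Q$ with cost at most $R$ and $|\cV|\leq|\cX||\cY|$, take one with the fewest values of $u$. If there are more than $|\supp Q|$, some $\delta\neq0$ has $\sum_u\delta_uP(s|u)=0$ for all $s$. Replacing $P(u)$ by $P(u)+t\delta_u$ preserves $Q$ and shifts the cost by $t\Delta$, for a fixed $\Delta\in\mathbb{R}^2$. Hence $R+t\Delta\in\cR(Q)$ for small $t$ of either sign, which forces $\Delta=0$. Increasing $t$ until a weight vanishes then contradicts minimality.
\end{remark}

\section{Achievability}
\label{Sect:Coding}

We measure accuracy by the fidelity $F(P,P')=\sum_s\sqrt{P(s)P'(s)}$. By the Cauchy--Schwarz inequality,
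\begin{equation}
\label{Eq:Fid}
\|P-P'\|_1^2\leq\sum_s\bigl(\sqrt{P(s)}-\sqrt{P'(s)}\bigr)^2\,\sum_s\bigl(\sqrt{P(s)}+\sqrt{P'(s)}\bigr)^2=4\bigl(1-F(P,P')^2\bigr).
\end{equation}

\begin{lemma}
\label{Lem:OneShot}
Let $UVS$ have distribution $P$, and let $a,b$ be positive integers. There are values $u_m$ and $v_{mk}$, for $1\leq m\leq a$ and $1\leq k\leq b$, such that $\hat P(s)=\frac1{ab}\sum_{m,k}P(s|u_m,v_{mk})$ satisfies
\begin{equation}
\label{Eq:OneShot}
F(\hat P,P_S)\geq\E\left[\left(1+\frac{P(S|U)}{a\,P(S)}+\frac{P(S|U,V)}{ab\,P(S)}\right)^{-1/2}\right].
\end{equation}
\end{lemma}
\begin{pf}
Draw the $u_m$ independently from $P(u)$ and, given these, the $v_{mk}$ independently from $P(v|u_m)$. Let $\E_{uv}$ denote expectation conditioned on $(u_1,v_{11})=(u,v)$. Under this conditioning, the term $P(s|u_m,v_{mk})$ has mean $P(s)$ if $m\neq1$, has mean $P(s|u)$ if $m=1$ and $k\neq1$, and equals $P(s|u,v)$ if $m=k=1$. Thus
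\begin{equation}
\label{Eq:Mean}
\E_{uv}\hat P(s)\leq P(s)+\frac{P(s|u)}{a}+\frac{P(s|u,v)}{ab}.
\end{equation}
Where $\hat P(s)>0$, write $\sqrt{\hat P(s)P(s)}=\hat P(s)\,\bigl(\hat P(s)/P(s)\bigr)^{-1/2}$ and expand the first factor into its $ab$ terms. By symmetry they contribute equally to the expectation, so
\[
\E\,F(\hat P,P_S)=\sum_{u,v,s}P(u,v,s)\;\E_{uv}\Bigl[\bigl(\hat P(s)/P(s)\bigr)^{-1/2}\Bigr].
\]
The sum is over triples with $P(u,v,s)>0$, for which the conditioning ensures $\hat P(s)>0$. The function $t^{-1/2}$ is convex and decreasing, so Jensen's inequality and Eq.~\eqref{Eq:Mean} give Eq.~\eqref{Eq:OneShot} on average. Some outcome of the draw is at least as good as the average.
\end{pf}

\medskip
Take a split $P$ of $Q$, and rates $R_P>I(S;U)$ and $R_K>I(S;V|U)$. Apply Lemma \ref{Lem:OneShot} to $n$ independent copies of the split, with $a=\lfloor2^{nR_P}\rfloor$ and $b=\lfloor2^{nR_K}\rfloor$. By Eq.~\eqref{Eq:Split},
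\[
\hat P(\mbf{x},\mbf{y},\mbf{z})=\frac1{ab}\sum_{m,k}P^n(\mbf{x}|\mbf{u}_m,\mbf{v}_{mk})\,P^n(\mbf{y}|\mbf{u}_m,\mbf{v}_{mk})\,P^n(\mbf{z}|\mbf{u}_m),
\]
which is the output of a code with independent uniform seeds. By the weak law of large numbers,
\[
\frac1n\log\frac{P^n(S^n|U^n)}{Q^n(S^n)}\to I(S;U)<R_P,
\qquad
\frac1n\log\frac{P^n(S^n|U^n,V^n)}{Q^n(S^n)}\to I(S;UV)<R_P+R_K
\]
in probability. So both fractions in Eq.~\eqref{Eq:OneShot} tend to zero in probability. The quantity being averaged lies in $[0,1]$, hence $F(\hat P,Q^n)\to1$, and Eq.~\eqref{Eq:Fid} gives $\|\hat P-Q^n\|_1\to0$. Thus $(R_P,R_K)$ is achievable. Every point of $\cR(Q)$ is a limit of such pairs, which completes the proof of Theorem \ref{Thm:Main}. \hfill\IEEEQED

\section{Conclusion}

For finite alphabets, the closed rate region of the collaborative model follows from passing back and forth between codes and splits. A randomly chosen output of a code, taken with its past, is a split by inspection. A random sample from many copies of a split is a code, and the single estimate \eqref{Eq:Mean} controls its error.

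We have not decided whether $|\cU|\leq|\cX||\cY||\cZ|$ suffices at non-extreme points when $Q$ has full support. The distinction matters in a related problem. In the information bottleneck, the extra letter can be necessary for sources with three or more values \cite{BAC}, although it is never needed for binary sources \cite{TC}. Which behaviour occurs in the present model remains to be determined.

\end{document}
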